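# Distance correlation in multi-task regression: Sharp dimension-free comparisons with covariance

Claude

*Autonomous unpublished manuscript*

**Public summary**

- With Gaussian predictors and general errors, the squared distance covariance equals an explicit quadratic form up to the optimal factor 1.2605…, for any number of responses.
- For Gaussian vectors, the distance correlation is at least 0.8 times the square root of the RV coefficient. The reverse comparison fails by a logarithm, whose leading constant is found.
- These results determine the order of the largest possible number of predictors that distance correlation can declare important.

**Abstract:** Distance correlation is often used to decide which predictors matter for a vector of responses. For a bivariate normal pair with correlation $\rho$, it is known to lie between $0.89|\rho|$ and $|\rho|$. We ask what remains of this inequality for vectors of arbitrary dimension and covariance. For a Gaussian design with general independent errors, we show that the squared distance covariance lies between a weighted squared covariance and $\gamma=4(1+\pi/3-\sqrt3)$ times that quantity. Both constants are optimal. For Gaussian vectors with RV coefficient $\varrho$, the squared distance correlation is at least $0.64\varrho$, while its largest possible value is asymptotic to $\varrho\log^2(1/\varrho)/(16\gamma)$ as $\varrho\to0$. Among powers of the Euclidean distance, the usual exponent one is critical for this phenomenon. As an application, with $q$ responses and a well-conditioned design, the maximal number of predictors whose squared distance correlation reaches $\epsilon$ has exact order $\min\{\sqrt q/\epsilon,\,1/\epsilon^2\}$.

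**Keywords:** distance correlation; RV coefficient; multi-task regression; feature screening; dimension-free inequality

## 1 Introduction

Studies that record many responses on each subject need a single number to describe how strongly a predictor is related to all of them. Distance correlation [1] is a popular choice, largely through the screening method DC-SIS [2]. Ma et al. [3] go further in their work on confidence intervals for multi-task regression. They use the population distance correlation to define the important predictors, and hence the sparsity level, of a linear model with Gaussian design. This raises a basic question: in such a model, what does the distance correlation between a predictor and the response vector measure?

For one Gaussian response, the answer is classical. Székely et al. [1, Theorem 7] proved that a bivariate normal pair with correlation $\rho$ satisfies

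$$\gamma^{-1/2}|\rho|\le \mathrm{dcorr}\le|\rho|,\qquad \gamma=4\left(1+\frac{\pi}{3}-\sqrt3\right)=1.2605\ldots,\tag{1}$$

where $\gamma^{-1/2}=0.8906\ldots$. No such relation holds for general distributions [4]. For vectors, the usual counterpart of $\rho^2$ is the RV coefficient [5]; see Ref. [6] for a review of both measures.

Existing multivariate comparisons are of two kinds. The first consists of series expansions. Dueck et al. [7] computed the Gaussian distance correlation after both vectors are whitened, and Ref. [8] gives expansions for Lancaster distributions. The second is asymptotic in the dimension. Zhu et al. [9] showed that the squared distance covariance then behaves like a sum of squared covariances, and Han and Shen [10] obtained precise expansions for Gaussian vectors with bounded spectra. To our knowledge, no analogue of (1) is available for arbitrary dimensions and covariances. That case matters in multi-task regression, where the responses are not whitened and a few shared signals can dominate their covariance.

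In this paper, we give comparisons that are uniform in the dimensions and the covariance matrices. The first is also uniform in the error distribution. The proofs start from two known ideas. One is to write distance covariance as an average over one-dimensional projections, as in Ref. [11]. The other is to differentiate twice in the correlation, as in the proof of (1), which we do through Price's identity [12].

Section 2 introduces the model and the weighted covariance. Section 3 states the main results. Section 4 gives two explicit examples, and Section 5 applies the theory to screening. Section 6 concludes, and the proofs are collected in the Appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms. Primes on random vectors denote independent copies. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute unless stated otherwise. All random vectors have finite second moments.

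## 2 Signal strength via weighted covariance

### 2.1 Model setting

Consider the multi-response model

$$y=B^\top x+e,\qquad x\sim N(0,\Sigma_X),\tag{2}$$

where $B\in\mathbb R^{p\times q}$, $\Sigma_X$ is nonsingular, $e$ is independent of $x$, and $y$ has a bounded density. The distance covariance and distance correlation [1] are given by

$$\mathrm{dcov}^2(u,v)=\mathbb E\|u-u'\|\|v-v'\|+\mathbb E\|u-u'\|\,\mathbb E\|v-v'\|-2\mathbb E\|u-u'\|\|v-v''\|\tag{3}$$

and $\mathrm{dcorr}^2(u,v)=\mathrm{dcov}^2(u,v)/\{\mathrm{dcov}(u,u)\,\mathrm{dcov}(v,v)\}$. By (3), distance covariance is continuous under $L^2$ convergence.

Ref. [3] measures the strength of the $i$th predictor by $\omega_i=\mathrm{dcorr}^2(x_i,y)$. Its set of important predictors is

$$S_A=\{i:\omega_i\ge cn^{-\kappa}\},$$

where $n$ is the sample size, $c>0$ and $0\le\kappa<1/2$. The linear benchmark is

$$\mathrm{RV}(u,v)=\frac{\|\Sigma_{uv}\|^2}{\|\Sigma_u\|\,\|\Sigma_v\|}\in[0,1],$$

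where $\Sigma_u$, $\Sigma_v$ and $\Sigma_{uv}$ are the covariance and cross-covariance matrices.

### 2.2 Weighted covariance

**Definition 1.** Let $v\in\mathbb R^d$ have a bounded density $f$, and put $D=v-v'$. Its weight matrix is

$$A_v=\mathbb E\left\{\frac1{\|D\|}\left(I-\frac{DD^\top}{\|D\|^2}\right)\right\}\ \ (d\ge2),\qquad A_v=2\int f^2\ \ (d=1).$$

The weighted squared covariance of two such vectors is

$$Q(u,v)=\mathrm{tr}\big(A_u\Sigma_{uv}A_v\Sigma_{uv}^\top\big).$$

The matrix $A_v$ is the expected Hessian of the norm at $D$. Matrices of this form are familiar from the asymptotic theory of multivariate rank-based location estimators [13].

For $d\ge2$, $A_v$ is a multiple of $I-N$, where $N$ is positive semidefinite with trace one. The $k$th smallest eigenvalue of $I-N$ is therefore at least $1-1/k$. Thus the weighting can discount at most one principal direction by more than half.

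## 3 Theoretical properties

We use the following two conditions.

**Condition 1.** $u=u_0+e_u$ and $v=v_0+e_v$, where $(u_0,v_0)$ is jointly Gaussian and $(u_0,v_0)$, $e_u$, $e_v$ are mutually independent. Each of $u$ and $v$ has a bounded density.

**Condition 2.** $(u,v)$ is jointly Gaussian, and $\Sigma_u$ and $\Sigma_v$ are nonsingular.

Condition 1 covers $(x_i,y)$ in model (2), with $e_u=0$. The errors may be skewed and dependent across tasks. A nonzero $e_u$ allows measurement error in the predictors. Condition 2 is a special case. Its nonsingularity requirement costs nothing, since each vector can be restricted to its support.

**Theorem 1.** Assume Condition 1.

Part a: $Q(u,v)\le \mathrm{dcov}^2(u,v)\le(\tfrac12+2\log2)\,Q(u,v)$.

Part b: Suppose also that $e_u=0$, and let $\rho_*$ be the largest canonical correlation of $u_0$ and $v_0$. Then

$$Q(u,v)\le\mathrm{dcov}^2(u,v)\le\{1+(\gamma-1)\rho_*^2\}\,Q(u,v)\le\gamma\,Q(u,v).$$

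The constants $1$ and $\gamma$ are optimal in every pair of dimensions.

For a bivariate normal pair, the outer bounds in Part b are exactly (1). Hence (1) extends with the same constant to all dimensions and to non-Gaussian errors, once the covariance is weighted.

We next determine the cost of ignoring the weights. Let $r_v=\mathrm{tr}(\Sigma_v)/\lambda_{\max}(\Sigma_v)$ be the effective rank. Put $\ell_v=1$ if $v$ is scalar, and otherwise

$$\ell_v=\log\frac{e}{\min\{1,\,r_v-1\}}.$$

Let $U(\varrho)$ be the supremum of $\mathrm{dcorr}^2(u,v)$ over Gaussian pairs of all dimensions with $\mathrm{RV}(u,v)=\varrho$. Let $U_1(\varrho)$ be the same supremum with $u$ scalar, which is the case of $\omega_i$.

**Theorem 2.** Assume Condition 2.

Part a: In all dimensions, $\mathrm{dcorr}(u,v)\ge0.8\sqrt{\mathrm{RV}(u,v)}$.

Part b: As $\varrho\to0$,

$$U(\varrho)\sim\frac{\varrho\log^2(1/\varrho)}{16\gamma},\qquad U_1(\varrho)\sim\frac{\varrho\log(1/\varrho)}{2\gamma}.$$

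Both asymptotic values are attained with vectors of dimension at most two.

Part c: For any given $\Sigma_u$ and $\Sigma_v$,

$$\sup_{\Sigma_{uv}\ne0}\frac{\mathrm{dcorr}^2(u,v)}{\mathrm{RV}(u,v)}\asymp\ell_u\ell_v.$$

Uniformly in $\Sigma_{uv}\neq0$, this ratio equals $1+O(1/\min\{r_u,r_v\})$ if $r_u,r_v\ge2$. It equals $\gamma^{-1/2}+O(1/r_v)$ if $u$ is scalar and $r_v\ge2$.

Part a shows that distance correlation never loses much of a Gaussian linear signal. Part b shows that the upper inequality in (1) has no multivariate version with any constant. Part c identifies the only cause, which is a vector that is nearly, but not exactly, one-dimensional. Part c also gives the high-dimensional approximation of Refs. [7, 9, 10], for Gaussian vectors, with a relative error that depends only on the effective ranks.

To explain the logarithm, replace $\|\cdot\|$ by $\|\cdot\|^\alpha$ in (3), as in Ref. [1]. Write $\mathrm{dcorr}_\alpha$ and $U^{(\alpha)}$ for the resulting quantities.

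**Theorem 3.** Assume Condition 2 and let $0<\alpha<2$. With constants depending only on $\alpha$, we have $\mathrm{dcorr}_\alpha^2\gtrsim\mathrm{RV}$, and for $0<\varrho\le1/2$,

$$U^{(\alpha)}(\varrho)\asymp\begin{cases}\varrho^{(1+\alpha)/2},&\alpha<1,\\ \varrho\log^2(1/\varrho),&\alpha=1,\\ \varrho,&\alpha>1.\end{cases}$$

Thus $\mathrm{dcorr}_\alpha^2$ and RV are uniformly equivalent on Gaussian pairs if and only if $\alpha>1$.

## 4 Explicit examples

Both inequalities in (1) already fail for two-dimensional vectors when $|\rho|$ is replaced by $\sqrt{\mathrm{RV}}$.

**Example 1.** Let $Z_1,Z_2,Z_3$ be independent standard normal variables, and put

$$u=(Z_1,\sqrt\lambda Z_3),\qquad v=(Z_2,\sqrt\lambda Z_3),\qquad 0<\lambda\le1.$$

Then $\mathrm{RV}(u,v)=\lambda^2/(1+\lambda^2)$ and $\mathrm{RV}(Z_3,v)=\lambda/\sqrt{1+\lambda^2}$. Appendix A.3 shows that these two pairs attain the two asymptotic values in Theorem 2b as $\lambda\to0$. The second pair is the small-noise limit of model (2) with one strong task and one weak task.

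**Example 2.** Let $u$ and $v$ be centered and jointly Gaussian, both with covariance $\mathrm{diag}(1,1/2)$. Suppose that only their first coordinates are correlated, with correlation $\rho$. Let $\mathsf K=1.854074\ldots$ and $\mathsf E=1.350643\ldots$ be the complete elliptic integrals with parameter $1/2$. Polar coordinates and (A4) give

$$A_u=\pi^{-1/2}\,\mathrm{diag}(2\mathsf E-\mathsf K,\ 2\mathsf K-2\mathsf E),\qquad \mathrm{var}\|u\|=\tfrac32-\tfrac2\pi\mathsf E^2.$$

Hence $\pi Q(u,u)=0.97121\ldots$ and $\pi\,\mathrm{var}\|u\|=1.06391\ldots$. Inequality (A5) then gives $\pi\,\mathrm{dcov}^2(u,u)>1.1334$. By Theorem 1b,

$$\lim_{\rho\to0}\frac{\mathrm{dcorr}^2(u,v)}{\mathrm{RV}(u,v)}=\frac{\frac54(2\mathsf E-\mathsf K)^2}{\pi\,\mathrm{dcov}^2(u,u)}<0.7917<0.89^2.$$

The best constant in Theorem 2a therefore lies in $[0.8,0.89)$, strictly below the bivariate constant.

## 5 Application to feature screening

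We now return to model (2). Define

$$\beta_i=\frac{\mathrm{cov}(y,x_i)}{\sqrt{\mathrm{var}(x_i)}},\qquad\tilde\omega_i=\frac{\beta_i^\top A_y\beta_i}{\mathrm{dcov}(y,y)}.$$

**Corollary 1.** Part a: For every $i$, $\ \gamma^{-1/2}\tilde\omega_i\le\omega_i\le\gamma^{1/2}\tilde\omega_i$.

Part b: If the coordinates of $e$ are i.i.d. with kurtosis $k_4$, then $\omega_i\ge\mathrm{RV}(x_i,y)/(4\sqrt{k_4+3})$.

The matrix $A_y$ is the same for all predictors. At the population level, DC-SIS therefore ranks predictors by a weighted marginal covariance, except that scores within a factor $\gamma$ of each other may be exchanged.

In particular, $\omega_i=0$ if and only if the $i$th row of $\Sigma_XB$ vanishes. The equivalence with a zero row of $B$, stated in Ref. [3], does not hold for general correlated designs. This difficulty is well known for marginal screening [14], and Corollary 1 quantifies it. For instance, Ref. [3] simulates $\Sigma_X=(0.5^{|i-j|})$ with only the first five rows of $B$ nonzero. There $\beta_6=\beta_5/2$, so $\omega_6\ge\omega_5/(4\gamma)$ although the sixth row is zero.

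**Corollary 2.** Let $L_0$ be the largest eigenvalue of the correlation matrix of $x$. Then

$$\sum_{i=1}^p\omega_i\le L_0\sqrt{\gamma\,\mathrm{rank}(B)},\qquad\sum_{i=1}^p\omega_i^2\le\gamma L_0^2.$$

Conversely, for every $q$ and $0<\epsilon\le1/2$, there is a model with $\Sigma_X=I$ and i.i.d. Gaussian errors in which at least $\frac1{12}\min\{\sqrt q/\epsilon,\,1/\epsilon^2\}$ predictors have $\omega_i\ge\epsilon$.

Bounds of this type for marginal regression coefficients with one response appear in Ref. [15]. For fixed $c$, bounded $L_0$ and $\kappa>0$, Corollary 2 shows that the maximal size of $S_A$ has exact order

$$\min\{\sqrt q\,n^\kappa,\ n^{2\kappa}\}.$$

This bears on the sparsity condition of Ref. [3], which permits $|S_A|=o(n/\log p)$ in place of the usual $o(\sqrt n/\log p)$. With $q$ fixed, as assumed there, $|S_A|$ is at most a constant times $n^\kappa$. The usual condition then holds automatically whenever $\log p=o(n^{1/2-\kappa})$. For $|S_A|$ to reach order $\sqrt n$, one needs $\kappa\ge1/4$ and $\mathrm{rank}(B)$ of order at least $n^{1-2\kappa}$.

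## 6 Conclusions

In a linear model with Gaussian design, the squared distance covariance is a weighted squared covariance up to the sharp factor $\gamma$. For Gaussian errors, the weights change its order only when the response is nearly one-dimensional, and their largest effect is logarithmic.

Two constants are left undetermined: the optimal constant in Theorem 2a, and the optimal upper constant in Theorem 1a. All results concern population quantities. Their consequences for the finite-sample power of DC-SIS are a topic for further study.

## Appendix

### A.1 Proof of Theorem 1

Let $\varphi_\epsilon$ be the $N(0,\epsilon^2)$ density. For a real random variable $\zeta$ with characteristic function $\psi_\zeta$, put

$$A_\zeta=\pi^{-1}\int|\psi_\zeta|^2\in(0,\infty].$$

By Plancherel's theorem, this extends Definition 1. By Fourier inversion, $2\mathbb E\varphi_\epsilon(\zeta-\zeta')$ increases to $A_\zeta$ as $\epsilon\downarrow0$.

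**Part 1: Scalar variables.** This part does not use the density assumption. If $\Sigma_{uv}=0$, then $u$ and $v$ are independent and both sides vanish. Otherwise, since $\mathrm{dcov}^2$ and $Q$ scale in the same way, we may assume that $G=u_0-u_0'$ and $H=v_0-v_0'$ have unit variance. Their correlation is then $\rho=2\Sigma_{uv}$.

Put $V=e_u-e_u'$ and $W=e_v-e_v'$. These variables are independent, and their characteristic functions are even and nonnegative.

Let $F(\theta)=\mathbb E|G+V||H+W|$, computed with the correlation of $(G,H)$ changed to $\theta\rho$. Let $P(t)$ be the density of $(G+V,H+W)$ at the origin when that correlation is $t$. Then $Q=\rho^2P(0)$.

The derivative of a bivariate normal density in its correlation equals its mixed spatial derivative [12]. Apply this twice, integrate by parts, and use $|\cdot|''=2\delta_0$. This gives $F''(\theta)=4\rho^2P(\theta\rho)$ for $0\le\theta<1$. Since $F$ is continuous on $[0,1]$, formula (3) yields

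$$\mathrm{dcov}^2(u,v)=F(1)+F(0)-2F(\tfrac12)=4Q\int_0^1\min\{\theta,1-\theta\}\frac{P(\theta\rho)}{P(0)}\,d\theta.\tag{A1}$$

By Fourier inversion and symmetry,

$$P(t)=\frac1{4\pi^2}\iint\psi_V(a)\psi_W(b)\,e^{-(a^2+b^2)/2}\cosh(tab)\,da\,db\ \ge\ P(0).$$

Since $4\int_0^1\min\{\theta,1-\theta\}\,d\theta=1$, this proves the lower bound.

For the upper bound, use $\cosh(tab)\le\frac12+\frac12e^{|t|(a^2+b^2)/2}$ and the pointwise inequality $\varphi_\epsilon\le\varphi_1/\epsilon$ for $\epsilon\le1$. They give

$$P(t)\le\tfrac12P(0)+\tfrac12\,\mathbb E\varphi_{\sqrt{1-|t|}}(V)\,\mathbb E\varphi_{\sqrt{1-|t|}}(W)\le\frac{P(0)}2\left(1+\frac1{1-|t|}\right).$$

Substitution in (A1) gives the constant $\frac12+2\log2$.

If $V=0$, conditioning on $G=0$ gives the better bound

$$P(t)=\varphi_1(0)\,\mathbb E\varphi_{\sqrt{1-t^2}}(W)\le\frac{P(0)}{\sqrt{1-t^2}},$$

with equality when $W=0$. By convexity, $(1-\theta^2\rho^2)^{-1/2}\le1-\rho^2+\rho^2(1-\theta^2)^{-1/2}$. Moreover, $4\int_0^1\min\{\theta,1-\theta\}(1-\theta^2)^{-1/2}d\theta=\gamma$. Therefore

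$$\mathrm{dcov}^2(u,v)\le\{1+(\gamma-1)\rho^2\}\,Q.\tag{A2}$$

**Part 2: Arbitrary dimensions.** Let $g$ and $h$ be independent standard normal vectors, and put $n_\epsilon(z)=(\|z\|^2+\epsilon^2)^{1/2}$. Completing the square gives

$$\sqrt{\pi/2}\ \mathbb E_h\{2\varphi_\epsilon(h^\top z)hh^\top\}=\frac1{n_\epsilon(z)}\left(I-\frac{zz^\top}{n_\epsilon(z)^2}\right)=\nabla^2n_\epsilon(z).$$

As $\epsilon\downarrow0$, we have $\mathbb E\nabla^2n_\epsilon(v-v')\to A_v$. In dimension at least two, this follows by dominated convergence. In dimension one, it holds because $n_\epsilon''/2$ is an approximate identity and $v-v'$ has a bounded continuous density.

Put $z=v-v'$, take expectations, and apply monotone convergence to each quadratic form on the left. This gives

$$A_v=\sqrt{\pi/2}\ \mathbb E_h(A_{h^\top v}hh^\top).$$

Together with $\|z\|=\sqrt{\pi/2}\,\mathbb E_h|h^\top z|$ and (3), this yields

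$$\mathrm{dcov}^2(u,v)=\frac\pi2\mathbb E_{g,h}\mathrm{dcov}^2(g^\top u,h^\top v),\qquad Q(u,v)=\frac\pi2\mathbb E_{g,h}Q(g^\top u,h^\top v).\tag{A3}$$

Each projected pair has $|\rho|\le\rho_*$. Averaging Part 1 proves all the stated inequalities.

**Part 3: Optimality and two Gaussian formulas.** For Gaussian $v$, put $\sigma_h^2=h^\top\Sigma_vh$ and $\phi_v(s)=\det(I+s\Sigma_v)^{-1/2}$. Then $A_{h^\top v}=1/(\sqrt\pi\sigma_h)$. The identity $\sigma^{-1}=(2\pi)^{-1/2}\int_0^\infty s^{-1/2}e^{-s\sigma^2/2}ds$ gives

$$A_v=\frac1{\sqrt2}\mathbb E\frac{hh^\top}{\sigma_h}=\frac1{2\sqrt\pi}\int_0^\infty\phi_v(s)(I+s\Sigma_v)^{-1}s^{-1/2}\,ds.\tag{A4}$$

The constant $1$ is approached as $\rho_*\to0$. For the constant $\gamma$, let $u$ and $v$ share a standard normal first coordinate, and let their other coordinates be independent Gaussians with vanishing variances. Then $\mathrm{dcov}^2\to\gamma/\pi$ by (A1) and continuity, while $Q\to1/\pi$ by (A4). This completes the proof of Theorem 1.

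For Example 2, note that a scalar Gaussian pair has $F''(\theta)=4Q(1-\theta^2\rho^2)^{-1/2}$. Since $F$ is even, $F(\theta)=\sum_kb_k\theta^{2k}$ with $b_k\ge0$ and $b_1=2Q$. Thus

$$\mathrm{dcov}^2=\sum_{k\ge1}(1-2\cdot4^{-k})b_k\ge Q+\tfrac78\{F(1)-F(0)-2Q\}.$$

Averaging as in (A3) gives, for centered Gaussian $u$,

$$\mathrm{dcov}^2(u,u)\ge\tfrac74\mathrm{var}\|u\|-\tfrac34Q(u,u).\tag{A5}$$

### A.2 Two lemmas for Gaussian vectors

Assume Condition 2. By rotation and scaling, take each marginal covariance to be diagonal with entries $1=\lambda_1\ge\lambda_2\ge\cdots$. For either vector, write

$$\tau=\sum_{j\ge2}\lambda_j=r-1,\qquad\bar\tau=\min\{1,\tau\},\qquad m_j(s)=\frac{s\lambda_j}{1+s\lambda_j},\qquad d\mu=\phi(s)s^{-3/2}ds.$$

We attach $u$ or $v$ to these symbols when needed. By (A4), $A$ is diagonal with entries $a_1\le a_2\le\cdots$, and $\int m_j\,d\mu=2\sqrt\pi\lambda_ja_j$.

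Since $(1+s)^\lambda\le1+s\lambda\le e^{s\lambda}$ for $0\le\lambda\le1$, we have $e^{-rs/2}\le\phi(s)\le(1+s)^{-r/2}$. Hence

$$a_1\ge(2r+4)^{-1/2},\qquad\text{and}\qquad a_j-a_1\lesssim\int_0^\infty s^{1/2}\phi(s)\,ds\lesssim r^{-3/2}\ \text{ if }r\ge5.\tag{A6}$$

Let $\rho_{jk}=\mathrm{corr}(u_j,v_k)$. Every row and column of $(\rho_{jk})$ has Euclidean norm at most one. Define

$$M(s,t)=\sum_{j,k}\rho_{jk}^2\,m_j^u(s)\,m_k^v(t).$$

**Lemma 1.** We have $0\le\mathrm{dcov}^2(u,v)-Q(u,v)\lesssim\iint M^2\,d\mu_u\,d\mu_v$. If $r_v\ge5$, and either $r_u\ge5$ or $u$ is scalar, then this difference is $O(Q(u,v)/r_v)$.

**Proof.** By (A2) and (A3), the difference is at most a constant times

$$\mathbb E\{(g^\top\Sigma_{uv}h)^4\sigma_g^{-3}\sigma_h^{-3}\},$$

where $\sigma_g^2=g^\top\Sigma_ug$. Insert $\sigma^{-3}=(2\pi)^{-1/2}\int_0^\infty s^{1/2}e^{-s\sigma^2/2}ds$ for both factors. The exponentials contribute $\phi_u(s)\phi_v(t)$ and change the covariances of $g$ and $h$ to $(I+s\Sigma_u)^{-1}$ and $(I+t\Sigma_v)^{-1}$.

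Under these laws, $g^\top\Sigma_{uv}h$ has second moment $M(s,t)/(st)$. Its fourth moment is at most nine times the square of this. The first claim follows.

For the second claim, use $M\le st\|\Sigma_{uv}\|^2$, or $M\le m_1^u(s)\,t\|\Sigma_{uv}\|^2$ when $u$ is scalar. By (A6), the difference is $O(\|\Sigma_{uv}\|^4(r_ur_v)^{-3/2})$, while $Q\gtrsim\|\Sigma_{uv}\|^2(r_ur_v)^{-1/2}$. Finally, $\|\Sigma_{uv}\|^2=\sum\rho_{jk}^2\lambda_j^u\lambda_k^v\le r_u$. ∎

**Lemma 2.** Define the normalized weights $w_j=a_j\|\Sigma_v\|/\mathrm{dcov}(v,v)$.

(i) $9/(11\gamma)\le w_1^2\le1$. If $v$ is scalar, then $w_1=\gamma^{-1/2}$.

(ii) If $r\ge5$, then $w_j=1+O(1/r)$ for all $j$.

(iii) For $j\ge2$, $w_j\asymp\ell_v$. As $\tau\to0$, $w_j\sim\log(1/\tau)/(2\sqrt\gamma)$, uniformly in $j\ge2$ and in the spectrum.

**Proof.** (i) Theorem 1b gives

$$\sum_ja_j^2\lambda_j^2\le\mathrm{dcov}^2(v,v)\le\gamma\sum_ja_j^2\lambda_j^2,$$

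with equality on the right for scalar $v$. This proves $w_1\le1$ and the scalar statement. It remains to show that

$$\sum_j(\lambda_ja_j/a_1)^2\le(1+\eta)\sum_j\lambda_j^2,\qquad\eta=2/9.\tag{A7}$$

Let $z_j$ be the mean of $m_j$ under the probability density proportional to $\phi(s)(1+s)^{-1}s^{-1/2}$. Then $0\le z_j\le z_1$. Since $\lambda_j(1+s)/(1+s\lambda_j)=m_j+\lambda_j(1-m_j)$, we have

$$\lambda_ja_j/a_1=z_j+\lambda_j(1-z_j).$$

The function $s^{1/2}\phi(s)/(1+s)$ vanishes at $0$ and $\infty$. Integrating its derivative gives

$$3z_1+\sum_{j\ge2}z_j=1.$$

Maximizing a quadratic in $\lambda$ shows that

$$\{z+\lambda(1-z)\}^2-(1+\eta)\lambda^2\le\frac{(1+\eta)z^2}{\eta+2z-z^2}.$$

The function $z/(\eta+2z-z^2)$ is increasing on $[0,1]$. Hence the terms with $j\ge2$ contribute at most

$$\frac{(1+\eta)z_1(1-3z_1)}{\eta+2z_1-z_1^2}$$

to the left side of (A7) minus its right side. The term $j=1$ contributes $-\eta$. So (A7) holds provided that

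$$(3+2\eta)z_1^2-(1-\eta)z_1+\eta^2\ge0.$$

For $\eta=2/9$, the discriminant is $49/81-496/729<0$. This proves (i).

(ii) By (A6), $a_j=a_1\{1+O(1/r)\}$. Lemma 1 with $u=v$ gives $\mathrm{dcov}^2(v,v)=\{1+O(1/r)\}\sum_ja_j^2\lambda_j^2$.

(iii) By (i) and (ii), we may assume $r\le5$. Then $a_1$, $\|\Sigma_v\|$ and $\mathrm{dcov}(v,v)$ are all of order one. Write $\phi(s)=(1+s)^{-1/2}\phi_0(s)$. For $j\ge2$,

$$e^{-3\tau s/2}\le\frac{\phi_0(s)}{1+s\lambda_j}\le\phi_0(s)\le(1+\tau s)^{-1/2}.\tag{A8}$$

Integrate against $\{s(1+s)\}^{-1/2}ds$ and split the integral at $s=1/\tau$. Both outer integrals are of order $\ell_v$, and both equal $\log(1/\tau)+O(1)$. The same therefore holds for $2\sqrt\pi a_j$.

As $\tau\to0$, the $L^2$ distance between $v$ and its first-coordinate projection is $\sqrt\tau$. Thus $\|\Sigma_v\|\to1$ and $\mathrm{dcov}^2(v,v)\to\gamma/\pi$, uniformly in the spectrum. This proves (iii). ∎

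For $0<\tau\le1$, we also record

$$\int s\,d\mu\lesssim\ell_v,\qquad\int s\sum_{j\ge2}m_j\,d\mu\le\int_0^\infty\frac{\phi_0(s)}s\sum_{j\ge2}m_j(s)\,ds=-2\int_0^\infty\phi_0'=2.\tag{A9}$$

The first bound follows from (A8).

### A.3 Proof of Theorem 2

Put $\varrho_{jk}=\rho_{jk}^2\lambda_j^u\lambda_k^v/(\|\Sigma_u\|\|\Sigma_v\|)$, so that $\sum_{j,k}\varrho_{jk}=\varrho=\mathrm{RV}(u,v)$. Theorem 1b reads

$$T\le\mathrm{dcorr}^2(u,v)\le\gamma T,\qquad T=\sum_{j,k}w_j^uw_k^v\varrho_{jk}.\tag{A10}$$

**Parts a and c.** Lemma 2(i) gives $T\ge9\varrho/(11\gamma)\ge0.64\varrho$, which is Part a.

Lemma 2 also gives $T\lesssim\ell_u\ell_v\varrho$. This order is attained when only the last coordinates of $u$ and $v$ are correlated. The two expansions in Part c follow from Lemmas 1 and 2 when the effective ranks concerned are at least five. Otherwise, they follow from the boundedness of the ratio.

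**Part b, lower bounds.** In Example 1, only one $\varrho_{jk}$ is nonzero for each pair. For $(u,v)$, Lemma 2 gives $T\sim\varrho\log^2(1/\lambda)/(4\gamma)$, with $\varrho\sim\lambda^2$. For $(Z_3,v)$, it gives $T\sim\varrho\log(1/\lambda)/(2\gamma)$, with $\varrho\sim\lambda$. These are the stated values.

**Part b, upper bounds for $T$.** Let $\varrho\le e^{-2}$ and $\ell=\log(e/\varrho)$. Put

$$R_u=\sum_{j\ge2,\,k\ge1}\varrho_{jk},\qquad R_v=\sum_{j\ge1,\,k\ge2}\varrho_{jk},\qquad R=\sum_{j,k\ge2}\varrho_{jk}.$$

All three are at most $\varrho$. The bounds on $(\rho_{jk})$, together with $\|\Sigma_u\|,\|\Sigma_v\|\ge1$, give

$$R_u\le\bar\tau_u,\qquad R_v\le\bar\tau_v,\qquad R\le\bar\tau_u\bar\tau_v.\tag{A11}$$

The functions $t\log(e/t)$ and $t\log^2(1/t)$ increase on $(0,e^{-2}]$. With the arithmetic–geometric mean inequality, this gives

$$R_u\ell_u\le\varrho\ell,\qquad R_v\ell_v\le\varrho\ell,\qquad R\log\frac1{\bar\tau_u}\log\frac1{\bar\tau_v}\le\frac\varrho4\log^2\frac1\varrho.$$

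Here terms coming from an empty sum are omitted.

Fix $\delta>0$ and put $b=1/(2\sqrt\gamma)+\delta$. By Lemma 2, $w_j\le b\log(1/\bar\tau)+C_\delta$ for $j\ge2$, where $C_\delta$ depends only on $\delta$. Hence

$$T\le\frac{b^2}4\varrho\log^2\frac1\varrho+O_\delta(\varrho\ell).$$

If $u$ is scalar, we obtain instead $T\le\gamma^{-1/2}b\,\varrho\ell+O_\delta(\varrho)$.

**Part b, the remainder.** It now suffices to show that $\mathrm{dcorr}^2-T$ is $O(\varrho\ell)$ in general, and $O(\varrho)$ for scalar $u$.

First let $u$ be scalar. If $v$ is scalar or $\tau_v\ge1$, then $T\lesssim\varrho$ and (A10) suffices. Otherwise all normalizing factors are of order one, and

$$M(s,t)^2\lesssim\varrho\,m_1^u(s)\Big\{m_1^v(t)+t\sum_{k\ge2}m_k^v(t)\Big\}.$$

Lemma 1 and (A9) give the bound $O(\varrho)$. By symmetry, this also handles scalar $v$.

Now let both dimensions be at least two. If $\max\{\tau_u,\tau_v\}\ge1$, then $T\lesssim\varrho\ell$ and (A10) again suffices. Otherwise the normalizing factors are of order one. Write $M=M_1+M_2$, where $M_1$ contains the terms with $j=1$ or $k=1$. Since $M_1\le2$,

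$$\iint M_1^2\,d\mu_u\,d\mu_v\le2\iint M_1\,d\mu_u\,d\mu_v\lesssim\varrho+R_u\ell_u+R_v\ell_v\lesssim\varrho\ell.$$

Also, $M_2\lesssim Rst$ and $M_2\le\sum_{j\ge2}m_j^u(s)$. Multiplying these two bounds and using (A9) gives

$$\iint M_2^2\,d\mu_u\,d\mu_v\lesssim R\ell_v\le\varrho\ell.$$

Lemma 1 bounds the remainder as required. Letting $\varrho\to0$ and then $\delta\to0$ completes the proof of Theorem 2.

### A.4 Proof of Theorem 3

The case $\alpha=1$ follows from Theorem 2. Let $\alpha\ne1$, and allow constants to depend on $\alpha$.

The function $|z|^\alpha$ is even and square integrable under the normal law. Its second Hermite coefficient is nonzero, because $\mathbb E|Z|^\alpha(Z^2-1)=\alpha\mathbb E|Z|^\alpha$. For a standard bivariate normal pair, Mehler's formula therefore gives

$$\mathrm{dcov}_\alpha^2=\sum_{k\ge1}(1-2\cdot4^{-k})b_k\rho^{2k}\asymp\rho^2,$$

where the $b_k$ are nonnegative and summable, and $b_1>0$.

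Since $\|z\|^\alpha$ is a dimension-free multiple of $\mathbb E|h^\top z|^\alpha$, averaging over projections gives

$$\mathrm{dcov}^2_\alpha(u,v)\asymp\mathbb E\{\sigma_g^{\alpha-2}\sigma_h^{\alpha-2}(g^\top\Sigma_{uv}h)^2\}\asymp\sum_{j,k}a_j^ua_k^v\rho_{jk}^2\lambda_j^u\lambda_k^v.$$

Here, by the calculation leading to (A4), the weights are

$$a_j=\int_0^\infty\frac{\phi(s)}{1+s\lambda_j}s^{-\alpha/2}ds.$$

Put $\nu=\max\{0,(1-\alpha)/2\}$. If $r\ge5$, the bounds on $\phi$ give $a_1\gtrsim r^{-1+\alpha/2}$ and $a_j-a_1\lesssim r^{-2+\alpha/2}$, so $a_j\asymp a_1$. If $r\le5$, then $a_1\asymp1$, and (A8) gives $a_j\asymp\bar\tau^{-\nu}$ for $j\ge2$. In the latter case, $\sum_{j\ge2}\lambda_ja_j\lesssim1$.

In both cases, $\mathrm{dcov}_\alpha(v,v)\asymp a_1\|\Sigma_v\|$. Consequently,

$$\mathrm{dcorr}_\alpha^2(u,v)\asymp\sum_{j,k}w_j^uw_k^v\varrho_{jk},\qquad w_1=1,\quad w_j=\bar\tau^{-\nu}\ \ (j\ge2).$$

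This sum is at least $\varrho$. By (A11), it is at most

$$\varrho+R_u^{1-\nu}+R_v^{1-\nu}+R^{1-\nu}\le4\varrho^{1-\nu}.$$

The pair $(u,v)$ in Example 1 attains this order. This completes the proof of Theorem 3.

### A.5 Proofs of Corollaries 1 and 2

Let $d(y,y')$ be the doubly centered version of $\|y-y'\|$. It is obtained by subtracting the two conditional means and adding the overall mean. Expanding its square in (3) gives

$$\mathrm{dcov}^2(y,y)=\mathbb E\,d(y,y')^2\le\mathrm{var}\|y-y'\|.\tag{A12}$$

**Proof of Corollary 1.** Standardize $x_i$. Then $A_{x_i}=\pi^{-1/2}$ and $\mathrm{dcov}(x_i,x_i)=\sqrt{\gamma/\pi}$, so Part a follows from Theorem 1b.

For Part b, a real random variable $\zeta$ with variance $\sigma^2$ satisfies $|\psi_\zeta(t)|^2\ge1-\sigma^2t^2$. Hence $A_\zeta\ge4/(3\pi\sigma)$, which is $4/(3\sqrt\pi)$ times the Gaussian value. Averaging over projections and using (A6), we obtain

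$$A_y\succeq\frac4{3\sqrt\pi}\,(6\,\mathrm{tr}\,\Sigma_y)^{-1/2}I.$$

Let $D=y-y'$, and let $\sigma_e^2$ be the error variance. The fourth-cumulant formula gives

$$\mathrm{var}(\|D\|^2)=8\|\Sigma_y\|^2+2q\sigma_e^4(k_4-3)\le2(k_4+3)\|\Sigma_y\|^2,$$

because $q\sigma_e^4\le\|\Sigma_y\|^2$ and $k_4\ge1$. Also, $\mathrm{var}\|D\|\le\mathrm{var}(\|D\|^2)/\mathbb E\|D\|^2$. Thus (A12) gives

$$\mathrm{dcov}^2(y,y)\le(k_4+3)\|\Sigma_y\|^2/\mathrm{tr}\,\Sigma_y.$$

Part b now follows from Part a and $4/(3\sqrt{6\pi\gamma})>1/4$. ∎

**Proof of Corollary 2.** Write $x=\Sigma_X^{1/2}z$ with $z$ standard normal, and put $\tilde B=\Sigma_X^{1/2}B$. Gaussian integration by parts gives

$$\mathbb E\{n_\epsilon(y-y')zz'^\top\}=-\tilde B\,\mathbb E\nabla^2n_\epsilon(y-y')\,\tilde B^\top.$$

Let $\epsilon\downarrow0$. The centering terms in $d$ are orthogonal to every $z_jz_k'$, so

$$\mathbb E\{d(y,y')zz'^\top\}=-\tilde BA_y\tilde B^\top.$$

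The variables $z_jz_k'$ are orthonormal. By Bessel's inequality and (A12), the positive semidefinite matrix

$$J=\tilde BA_y\tilde B^\top/\mathrm{dcov}(y,y)$$

satisfies $\|J\|\le1$. Consequently, $\mathrm{tr}\,J\le\sqrt{\mathrm{rank}(B)}$.

The $\tilde\omega_i$ are the diagonal entries of $SJS^\top$, where $S=\mathrm{diag}(\Sigma_X)^{-1/2}\Sigma_X^{1/2}$ has squared operator norm $L_0$. Therefore $\sum_i\tilde\omega_i\le L_0\sqrt{\mathrm{rank}(B)}$ and $\sum_i\tilde\omega_i^2\le L_0^2$. Corollary 1a gives both upper bounds.

For the converse, put

$$k=\min\{q,\lfloor1/(4\epsilon^2)\rfloor\},\qquad m=\lfloor1/(2\epsilon\sqrt k)\rfloor\ge1.$$

Take $km$ independent standard normal predictors, divided into $k$ blocks of size $m$. For $t\le k$, let the signal in response $t$ be $m^{-1/2}$ times the sum of block $t$. Let the other responses carry no signal.

Without errors, every predictor has $\mathrm{RV}(x_i,y)=1/(m\sqrt k)\ge2\epsilon$. Theorem 2a then gives $\omega_i\ge1.28\epsilon$. By continuity, $\omega_i\ge\epsilon$ still holds for i.i.d. Gaussian errors of sufficiently small variance. Finally,

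$$km\ge\frac{\sqrt k}{4\epsilon}\ge\frac1{12}\min\left\{\frac{\sqrt q}\epsilon,\ \frac1{\epsilon^2}\right\}.$$

This completes the proof of Corollary 2. ∎
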